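\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\pb}{\pi^{\mathrm{base}}}
\newcommand{\pr}{\pi^{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Provably Preventing Overoptimization on Almost Every Prompt:\\ Offline RLHF by Editing and Imitating}
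\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantee against overoptimization in offline RLHF says that the learned policy matches every policy covered by the data, on average over prompts. This lets gains on some prompts pay for reward hacking on others. We show that DPO with an SFT loss can be worse than its own baseline on half of the prompts, for every sample size and all hyperparameters. We then prove that a response-by-response guarantee is available at the usual rate. For an arbitrary reward class and an unknown data distribution, we learn to edit a baseline response so that the expected \emph{positive part} of its reward deficit, against any policy with coverage coefficient $C$, is $O(\sqrt{Ce^R\log M/N})$. Here $N$ is the number of comparisons, $R$ is the reward range, and $M$ is a covering number. One policy therefore competes with all covered policies on all covered prompt distributions. Up to a logarithm, the same rate is achieved by iterating the usual adversarial reward objective with a cap on the reward. When only logged data are available, SFT on the edited responses gives a policy whose reward distribution approximately dominates that of every covered policy. Lower bounds show that the rate is optimal in all four parameters. They also determine the cost of prompt shift: a density ratio $B$ multiplies the sample complexity by $B$ when the target belongs to a known family of moderate size, and by $B^2$ when it is arbitrary.
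\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) tunes a language model against a reward learned from finitely many comparisons. The tuned model can drift toward responses on which that reward is wrong, a failure known as \emph{overoptimization} \cite{gao}. The accepted theoretical certificate against this failure is a \emph{partial coverage} guarantee: the learned policy earns nearly as much expected reward as any policy that the data cover. Liu et al.\ \cite{liu} obtained such a guarantee, under a convexity condition, for Regularized Preference Optimization (RPO). This method adds a supervised fine-tuning (SFT) loss to the loss of direct preference optimization (DPO) \cite{dpo}.

The certificate concerns an average over prompts, whereas a user submits one prompt and receives one response. A policy can gamble on unsupported responses at every prompt, provided that the gambles cancel on average. We show that RPO does exactly this in a one-parameter linear model (Proposition~\ref{prop:rpo}). The same issue limits generalization. In their Section 5.3, Liu et al.\ transfer their bound to new prompt distributions only when the comparator is the \emph{optimal} policy, since then no cancellation can occur. That requires the dataset to cover the best possible responses. We therefore ask:
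\begin{center}
\emph{Can one policy match every covered policy on almost every prompt,\\ with a general reward class and without knowing how the data were generated?}
\end{center}
We show that it can, and we determine the sample complexity.

\subsection{Our Contributions}

We measure performance by the \emph{response-wise regret} $\E[(r^\star(x,a)-r^\star(x,\wh a))_+]$, where $a$ is the comparator's response and $\wh a$ is ours. A gain never offsets a loss under this metric. Write $\eps\asymp\sqrt{e^R\log M/N}$.

\paragraph{A response-wise guarantee under general function approximation.}
Algorithm~\ref{alg:edit} learns to edit the response of a baseline policy. Its regret is $O(\sqrt C\eps)$ against every policy with coverage coefficient $C$ (Theorem~\ref{thm:main}). It needs neither convexity nor a model of the data distribution. The bound is independent of the numbers of prompts and responses.

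\paragraph{An oracle-friendly objective and a reduction to SFT.}
Algorithm~\ref{alg:cap} attains this rate up to a logarithm (Theorem~\ref{thm:cap}). It alternates KL-regularized policy updates with the adversarial reward objective of \cite{liu}, modified by a cap. Algorithm~\ref{alg:sft} edits the logged responses and then runs SFT on them. Its output needs no baseline at test time. It competes with all covered policies under all nondecreasing Lipschitz utilities, on every member of a finite family of prompt distributions (Theorem~\ref{thm:sft}).

\paragraph{Matching lower bounds.}
Theorem~\ref{thm:lower} shows that the rates in Table~\ref{tab} are optimal. It also shows that no algorithm attains the first rate for all $C$ at once.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Criterion & Coverage of the comparator & Rate\\
\midrule
Regret on the training prompt distribution $d_0$ & density ratio $C$ & $\sqrt C\,\eps$\\
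Regret on each $d_1\le Bd_0$ in a known family of size $\mathrm{poly}(M)$ & density ratio $C$ & $\sqrt{BC}\,\eps$\\
Regret, or average gap, on every $d_1\le Bd_0$ & density ratio $C$ & $B\sqrt C\,\eps$\\
Regret on $d_0$ & $\chi^2$ coefficient $C$ & $(C\eps^2)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates in the regime of Theorem~\ref{thm:lower}, when the displayed quantity is at most one. The bounds match up to absolute constants, except for a factor $R^{1/3}$ in the last row.}
\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Offline RLHF under partial coverage.}
Average-reward guarantees are known for linear rewards \cite{zhu} and for general classes \cite{zhan,liu}. Huang et al.\ \cite{huang} show that DPO with SFT can fail without convexity. Their remedy regularizes toward the behavior policy, which must be known. Barla et al.\ \cite{barla} give a DPO-style method for an unknown behavior policy, with a tabular analysis. Our counterexample has a convex class, so its cause differs from that in \cite{huang}.

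\paragraph{Guarantees beyond the average.}
Pointwise confidence bounds \cite{jin} control each prompt separately. For general classes, their width is governed by a coverage quantity with a supremum over the class at each point \cite{di}, which a density ratio does not control. Policy-level pessimism \cite{xie} avoids this quantity, but controls only the average. Hanneke et al.\ \cite{hanneke} guarantee a good response on most prompts for binary rewards, given a sampler for a data policy that covers good responses. Wan et al.\ \cite{wan} optimize a fixed risk functional with known propensities. Our comparators may be suboptimal, and our behavior policy is unknown.

\paragraph{Sources of our techniques.}
Our proxy reward is a shortfall risk measure \cite{fs}, and our multiplicative update is the one in \cite{prod}. The trade-off between errors and caution parallels selective classification under covariate shift \cite{gkkm}, which inspired our lower bound. In our problem, the test responses are chosen by optimizing the learned proxy. The SFT stage follows game-theoretic apprenticeship learning \cite{syed}; see also \cite{joshi}. Prompt-dependent expert weights come from \cite{bm}, and the goal of serving many target populations at once comes from \cite{kim}. Aligning a model by correcting its drafts has been studied empirically \cite{aligner}.

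\section{Preliminaries of RLHF}\label{sec:prelim}

The prompt space $\mathcal X$ is countable and the response space $\mathcal A$ is finite. A policy maps each prompt to a distribution over responses. For a reward $r$ and a triple $z=(x,a,b)$, let
\[
f_r(z)=r(x,a)-r(x,b),\qquad f^\star=f_{r^\star},
\]
where $r^\star$ is the true reward. We write $u_+=\max\{u,0\}$ and $\|g\|_\mu^2=\E_\mu[g^2]$.

\paragraph{Preference model.}
The dataset $\cD$ contains $N$ i.i.d.\ triples $z_i$ from an unknown distribution $\mu$. Their labels follow the Bradley--Terry model $\mathbb P(y_i=1\mid z_i)=\sigma(f^\star(z_i))$, where $\sigma(u)=1/(1+e^{-u})$. The likelihood loss is
\[
\LD(r)=-\frac1N\sum_{i=1}^N\Big[y_i\log\sigma(f_r(z_i))+(1-y_i)\log\sigma(-f_r(z_i))\Big].
\]

\begin{assumption}[Reward class]\label{as:class}
The true reward lies in a known class $\cR$ of functions with values in $[0,R]$, where $R\ge1$. The class has a $(1/N)$-net $\cR_0\subseteq\cR$ in the supremum norm, of size at most $M$.
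\end{assumption}

This assumption is in force throughout. Fix $\delta\in(0,1)$ and a number $\iota\ge\max\{1,\log(M/\delta)\}$. Set
\begin{equation}\label{eq:V}
\eps^2=\frac{600e^R\iota}{N},\qquad
\cV=\Big\{r\in\cR_0:\ \LD(r)\le\min_{r'\in\cR_0}\LD(r')+\frac{7\iota}{N}\Big\}.
\end{equation}

\paragraph{Learning protocol.}
As in \cite{liu}, there are a prompt distribution $d_0$, a baseline policy $\pb$, and a reference policy $\pr$. A \emph{draft} is a pair $(x,b)\sim d_0\otimes\pb$, independent of $\cD$. Drafts need no further labels. For example, they may be the prompts and chosen responses of a held-out part of the data. An \emph{editor} maps a draft to a possibly random response. We identify it with the policy that draws $b\sim\pb(\cdot|x)$ and edits it. Algorithms~\ref{alg:cap} and~\ref{alg:sft} assume $\pr(a|x)\ge e^{-H}$ for a known $H\ge1$. No statistical rate depends on $H$.

\paragraph{Coverage.}
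For a comparator $\pi$, let $\nu^\pi=d_0\otimes\pi\otimes\pb$. Let $C^\pi$ be the least constant such that
\[
\|f_r-f^\star\|_{\nu^\pi}^2\le C^\pi\|f_r-f^\star\|_\mu^2\qquad\text{for all }r\in\cR.
\]
Also let $C_\infty^\pi=\sup_z\nu^\pi(z)/\mu(z)$ and $C_2^\pi=\E_{\nu^\pi}[\nu^\pi/\mu]$. Both $C^\pi$ and $C_2^\pi$ are at most $C_\infty^\pi$. Suppose, for example, that the data prompts follow $d_0$, the two responses are independent draws from a behavior policy $\pi^{\rm data}$, and $\pb$ is the law of the chosen response. Then $\pb\le2\pi^{\rm data}$, so $C_\infty^\pi\le2\|\pi/\pi^{\rm data}\|_\infty$.

\paragraph{Performance metric.}
Draw $x\sim d$, and then independently draw $a\sim\pi(\cdot|x)$ and $\wh a\sim\wh\pi(\cdot|x)$. Define
\[
\Gap_d^\pi(\wh\pi)=\E\big[r^\star(x,a)-r^\star(x,\wh a)\big],\qquad
\Reg_d^\pi(\wh\pi)=\E\big[(r^\star(x,a)-r^\star(x,\wh a))_+\big].
\]
We omit $d$ when $d=d_0$. The probability that our response is worse by at least $\tau$ is at most $\Reg^\pi(\wh\pi)/\tau$. Moreover,
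\begin{equation}\label{eq:shift}
\Gap_{d_1}^\pi(\wh\pi)\le\Reg_{d_1}^\pi(\wh\pi)\le B\,\Reg^\pi(\wh\pi)\qquad\text{whenever }d_1\le Bd_0.
\end{equation}

\section{A Theory-motivated Editor}

We first show that a new algorithm is needed. Let $\pi_r\propto\pr e^{r/\beta}$. RPO returns $\pi_{\wh r}$, where $\wh r$ minimizes
\[
\LD(r)-\eta\beta\,\E_{d_0\otimes\pb}[\log\pi_r(b|x)]\qquad\text{over }r\in\cR.
\]

\begin{proposition}[Average guarantees permit overoptimization]\label{prop:rpo}
There is an instance with two equally likely prompts, a compact convex one-parameter reward class, $R=1$, and $C_\infty^{\pb}=1$, with the following property. For every $N$, every $\eta,\beta>0$, and every realized dataset, the expected reward of RPO on one of the two prompts is at least $0.15$ below that of $\pb$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

A natural repair is to maximize the lower envelope $\min_{r\in\cV}f_r$. This is too cautious. Suppose there are $M-1\gg N$ equally likely prompts, and each wrong reward errs on a different one. Most wrong rewards survive in $\cV$, and their envelope can be wrong almost everywhere.

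We instead use a distribution $\rho$ on $\cV$ and give every response the same allowance $\alpha>0$ for overestimation:
\begin{equation}\label{eq:proxy}
\boxed{\ v_\rho(z)=\max\Big\{v\le R:\ \E_{r\sim\rho}\big[(v-f_r(z))_+\big]\le\alpha\Big\}.\ }
\end{equation}
The value $-R$ is feasible, so $v_\rho(z)\in[-R,R]$. The editor chooses the response with the largest proxy value. An adversary then moves $\rho$ toward the rewards under which that value was overstated.

\begin{algorithm}[h]
\caption{Theoretical Algorithm: Editing with a Fixed Allowance}\label{alg:edit}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\cD$, drafts $(x_t,b_t)_{t=1}^N$, allowance $\alpha$. Let $\rho_1$ be uniform on $\cV$.
\FOR{$t=1,\dots,N$}
\STATE Let $v_t=v_{\rho_t}$ and $a_t(x,b)\in\argmax_a v_t(x,a,b)$. Put $\wh z_t=(x_t,a_t(x_t,b_t),b_t)$.
\STATE Set $\rho_{t+1}(r)\propto\rho_t(r)\big[1+(v_t(\wh z_t)-f_r(\wh z_t))_+/(8R)\big]$.
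\ENDFOR
\STATE \textbf{Output}: The editor $\wh\pi$ that draws $t$ uniformly and returns $\wh a=a_t(x,b)$, with claimed improvement $\wh v=v_t(x,\wh a,b)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Comparison with \cite{liu,zhan}]
Their adversary lowers the policy's average advantage over the baseline. Ours collects only overstatements, so the policy cannot hedge across prompts. Since $\rho_t$ is the same for all triples, the cost of caution on the data is an average of squared errors of members of $\cV$. Each such error is small.
\end{remark}

\section{An Oracle-friendly Objective and a Reduction to SFT}

\paragraph{A capped adversarial objective.}
Algorithm~\ref{alg:edit} enumerates a net. We can instead search by bisection, separately for each draft $s=(x,b)$, for an improvement that can be certified. In phase $k$, the target improvement is a cap $c_k(s)$. Given the earlier rewards $r_{k,1},\dots,r_{k,t-1}$ of this phase, define
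\begin{equation}\label{eq:cappolicy}
\pi_{k,t}(a|s)=\frac{\pr(a|x)}{Z_{k,t}(s)}\exp\Big(-\frac1{2R}\sum_{j<t}\big(c_k(s)-f_{r_{k,j}}(x,a,b)\big)_+\Big),
\end{equation}
where $Z_{k,t}(s)$ normalizes. This is the optimal KL-regularized policy for the sum of the capped rewards $\min\{f_{r_{k,j}},c_k\}$. The active drafts form the set $A_{k,t}=\{s:Z_{k,t}(s)\ge e^{-2H}\}$. The next reward is
\begin{equation}\label{eq:cap}
\boxed{\ r_{k,t}\in\argmin_{r\in\cR}\Big\{\LD(r)+\eta\,\E_{s\sim d_0\otimes\pb,\,a\sim\pi_{k,t}(\cdot|s)}\big[\mathbf 1_{A_{k,t}}(s)\min\{r(x,a)-r(x,b),\,c_k(s)\}\big]\Big\}.\ }
\end{equation}
Without the cap and the indicator, this is the inner problem of \cite{liu}. We assume an oracle that returns a minimizer of \eqref{eq:cap}, and an oracle for \eqref{eq:cappolicy} and its normalizer. All draft-dependent quantities can be recomputed at test time from the stored rewards.

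\begin{algorithm}[h]
\caption{Oracle Algorithm: Editing with Capped Rewards}\label{alg:cap}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\cD$ and $\alpha\in(0,R)$. Set $K=\lceil\log_2(R/\alpha)\rceil$, $T=\lceil2RH/\alpha\rceil$, and $\eta=5\iota/(\alpha N)$.
\STATE Set $u_0\equiv0$. Initially the editor $\wh\pi$ returns $b$.
\FOR{$k=1,\dots,K$}
\STATE Set $c_k=u_{k-1}+2^{-k}R$ and compute $r_{k,1},\dots,r_{k,T}$ by \eqref{eq:cap}.
\STATE For $s\in A_{k,T+1}$, set $u_k(s)=c_k(s)$ and $\wh\pi(\cdot|s)=T^{-1}\sum_{t\le T}\pi_{k,t}(\cdot|s)$.
\STATE For all other $s$, set $u_k(s)=u_{k-1}(s)$ and leave $\wh\pi(\cdot|s)$ unchanged.
\ENDFOR
\STATE \textbf{Output}: $\wh\pi$.
\end{algorithmic}
\end{algorithm}

\paragraph{Editing, then imitating.}
If the baseline is the law of the chosen responses, we cannot sample it on a new prompt. We can still edit the logged responses and imitate the results. We do so for many target distributions at once. Let $\cW$ be a finite family of functions $w:\mathcal X\to[0,B]$ with $\E_{d_0}w=1$. Each represents a prompt distribution $wd_0$. The basic case is $\cW=\{1\}$.

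The adversary now holds a distribution $p_t$ on $\cW\times\cV$. Fix any $\wh r\in\cV$. For $z=(x,a,b)$, define
\begin{equation}\label{eq:group}
\rho_{t,x}(r)\propto\sum_wp_t(w,r)w(x),\quad
v_t(z)=v_{\rho_{t,x}}(z),\quad
\kappa_t(z)=\min\Big\{2R,\frac{\E_{r\sim\rho_{t,x}}(f_{\wh r}(z)-f_r(z))^2}{2\alpha}\Big\}.
\end{equation}
We take $\rho_{t,x}$ uniform if all its weights vanish. The observable quantity $\kappa_t$ measures caution. Paying the adversary for it prevents the cost of caution from concentrating on one target.

For imitation, let $\phi(x,a)$ have the coordinates $w(x)\mathbf 1\{r(x,a)\ge jR/N\}$, indexed by $(w,r,j)\in\cW\times\cV\times[N]$. For $\theta$ in the simplex, let $\pi_\theta\propto\pr\exp(\langle\theta,\phi\rangle/\beta)$.

\begin{algorithm}[h]
\caption{Edit, Then Imitate}\label{alg:sft}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\cD$, $\cW$, and $C\ge1$. Set $\alpha=\sqrt{BC}\,\eps$, $\beta=1/(NH)$, and $\lambda=\sqrt{\iota/(BN)}$. Let $p_1,\theta_1$ be uniform.
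\FOR{$t=1,\dots,N$}
\STATE Take a fresh draft $(x_t,b_t)$ and a fresh unlabeled triple $z_t'\sim\mu$ with prompt $x_t'$.
\STATE Using \eqref{eq:group}, define $a_t$ and $\wh z_t$ as in Algorithm~\ref{alg:edit}. Set
\[
p_{t+1}(w,r)\propto p_t(w,r)\Big[1+\frac{w(x_t)(v_t(\wh z_t)-f_r(\wh z_t))_++Cw(x_t')\kappa_t(z_t')}{16RBC}\Big].
\]
\ENDFOR
\STATE Let $\wt\pi$ edit with $a_t$ for a uniform $t$. Apply it independently to $N$ fresh drafts, obtaining $(\wt x_t,\wt a_t)_{t=1}^N$.
\FOR{$t=1,\dots,N$}
\STATE Let $g_t$ be the gradient at $\theta_t$ of the SFT loss $-\beta\log\pi_\theta(\wt a_t|\wt x_t)$. Set $\theta_{t+1}(k)\propto\theta_t(k)(1-\lambda g_t(k))$.
\ENDFOR
\STATE \textbf{Output}: The editor $\wt\pi$ and the policy $\wh\pi=N^{-1}\sum_{t\le N}\pi_{\theta_t}$.
\end{algorithmic}
\end{algorithm}

When drafts are logged prompts with their chosen responses, every sample used by Algorithm~\ref{alg:sft} comes from splitting one dataset of $4N$ comparisons.

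\section{Theoretical Analysis}

Section~\ref{sec:upper} bounds the regret of the two editors. Section~\ref{sec:general} treats new prompt distributions and the SFT stage. Section~\ref{sec:lower} proves optimality.

\subsection{Establishing the Sample Complexity of the Editors}\label{sec:upper}

\begin{theorem}[Regret of Algorithm~\ref{alg:edit}]\label{thm:main}
Let $\alpha\ge34R\iota/N$. With probability at least $1-3\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] On a fresh draft, $\E\big[(\wh v-[r^\star(x,\wh a)-r^\star(x,b)])_+\big]\le3\alpha$.
\item[(b)] Simultaneously for every policy $\pi$,
\[
\Reg^\pi(\wh\pi)\le3\alpha+\min\Big\{\frac{C^\pi\eps^2}{4\alpha},\ \eps\sqrt{\frac{RC_2^\pi}{2\alpha}}\Big\}.
\]
\end{enumerate}
In particular, let $C\ge1$ and $\eps\le R$. Taking $\alpha=\sqrt C\eps$ gives regret at most $4\sqrt C\eps$ whenever $C^\pi\le C$. Taking $\alpha=(RC\eps^2)^{1/3}$ gives regret at most $4(RC\eps^2)^{1/3}$ whenever $C_2^\pi\le C$.
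\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (a) needs no coverage. It says that the proxy is barely overstated even after it has been maximized over the whole response space. Part (b) says that this caution sacrifices almost nothing that a covered policy could earn.

\begin{theorem}[Regret of Algorithm~\ref{alg:cap}]\label{thm:cap}
Algorithm~\ref{alg:cap} solves \eqref{eq:cap} exactly $\lceil\log_2(R/\alpha)\rceil\lceil2RH/\alpha\rceil$ times. With probability at least $1-\delta$, simultaneously for every policy $\pi$,
\[
\Reg^\pi(\wh\pi)\le\Big\lceil\log_2\frac R\alpha\Big\rceil\Big(8\alpha+\frac{2C^\pi\eps^2}{\alpha}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\subsection{Generalization to New Prompt Distributions}\label{sec:general}

Theorem~\ref{thm:main} and \eqref{eq:shift} remove the requirement in \cite{liu} that the comparator be optimal.

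\begin{corollary}[Arbitrary shifts]\label{cor:shift}
Let $C\ge1$ and $\eps\le R$. Run Algorithm~\ref{alg:edit} with $\alpha=\sqrt C\eps$. With probability at least $1-3\delta$, for all $B$, all $d_1\le Bd_0$, and all $\pi$ with $C^\pi\le C$,
\[
\Gap_{d_1}^\pi(\wh\pi)\le\Reg_{d_1}^\pi(\wh\pi)\le4B\sqrt C\,\eps.
\]
\end{corollary}

For a finite family of targets, $B$ improves to $\sqrt B$. The size of the family enters only through its logarithm.

\begin{theorem}[Guarantees of Algorithm~\ref{alg:sft}]\label{thm:sft}
Suppose that $\iota\ge\log(MN|\cW|/\delta)$ and $\sqrt{BC}\eps\le R$. With probability at least $1-5\delta$, the following hold for all $d_1=wd_0$ with $w\in\cW$, and all $\pi$ with $C_\infty^\pi\le C$.
\begin{enumerate}
\item[(a)] The editor satisfies $\Reg_{d_1}^\pi(\wt\pi)\le7\sqrt{BC}\,\eps$.
\item[(b)] For every nondecreasing $1$-Lipschitz function $\psi$, the SFT policy satisfies
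\[
\E_{d_1\otimes\wh\pi}[\psi(r^\star)]\ge\E_{d_1\otimes\pi}[\psi(r^\star)]-8\sqrt{BC}\,\eps.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sft}.
\end{proof}

Part (b) is approximate first-order stochastic dominance. The choice $\psi(u)=u$ recovers the average gap. The choices $\psi(u)=\min\{u,\tau\}$ control every lower tail. For a policy that sees only the prompt and learns only from logged data, this cannot be strengthened to a regret bound.

\begin{proposition}[Drafts are needed for regret bounds]\label{prop:draft}
Suppose that an algorithm knows $\pb$ only through $n$ samples, counting comparisons and drafts, and that its output receives no draft at test time. Then $\E[\Reg^{\pb}(\wh\pi)]\ge1/8$ on some instance with $|\cR|=2$, $R=1$, and $C_\infty^{\pb}=1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}

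\begin{theorem}[Lower bounds]\label{thm:lower}
Let $R\ge2$, $C\ge2$, and $M\ge(64N)^2$. Put $\bar\eps^2=e^R\log M/(400N)$. For each item below there is a family of instances with three responses and a common reward class of size $M$. The two logged responses are drawn independently from an unknown behavior policy. For every algorithm, even one that knows $d_0$, $\pb$, and all numerical parameters, the stated bound holds on some instance of the family.
\begin{enumerate}
\item[(i)] \emph{Known target.} Let $B\ge1$. For a known $d_1\le Bd_0$ and some $\pi$ with $C_\infty^\pi\le2C$,
\[
\E[\Reg_{d_1}^\pi(\wh\pi)]\ge\tfrac1{16}\min\{1,\sqrt{BC}\,\bar\eps\}.
\]
\item[(ii)] \emph{Unknown target.} Let $4\le B\le4N$. For some $d_1\le Bd_0$ and some $\pi$ with $C_\infty^\pi\le2C$,
\[
\E[\Gap_{d_1}^\pi(\wh\pi)]\ge\tfrac1{16}\min\{1,B\sqrt C\,\bar\eps\}.
\]
\item[(iii)] \emph{Trade-off between comparators.} Let $1/N\le\alpha\le1/32$. Suppose that, throughout the family, the expected regret is at most $\alpha$ against each comparator with $C_\infty^\pi\le4$. Then for some $\pi$ with $C_\infty^\pi\le2C$,
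\[
\E[\Reg^\pi(\wh\pi)]\ge\tfrac1{256}\min\{1,C\bar\eps^2/\alpha\}.
\]
\item[(iv)] \emph{$\chi^2$ coverage.} For some $\pi$ with $C_2^\pi\le4C$,
\[
\E[\Reg^\pi(\wh\pi)]\ge\tfrac1{16}\min\{1,(C\bar\eps^2)^{1/3}\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Taking $\delta=1/M$ in the upper bounds gives Table~\ref{tab}. By (iii), an algorithm with the optimal rate at constant coverage must pay order $C\eps$ at coverage $C$, so the choice of $\alpha$ cannot be avoided. The coverage coefficient of \cite{zhan,liu} is at most $\sqrt{C_2^\pi}$ by Cauchy--Schwarz. Hence (iv) shows that their coefficient, which suffices for an average gap of order $N^{-1/2}$, does not suffice for regret of that order.

\section{Conclusions}

Partial coverage supports a guarantee on individual responses, at the rate previously established for the average. This holds for general reward classes and unknown data distributions, and it yields the optimal cost of generalizing to new prompts. Our results assume a realizable Bradley--Terry model. Algorithms~\ref{alg:edit} and~\ref{alg:sft} enumerate a net, and Algorithm~\ref{alg:cap} is efficient only relative to its oracles. We have not tested capped rewards on language models.

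\appendix

\section{Proofs for Sample Complexity Analysis}

The three lemmas used below are proved in Appendix~\ref{app:lemmas}. In this appendix and the next, we condition on a dataset in the event of Lemma~\ref{lem:mle}. We write $\E_t$ for expectation given everything before round $t$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Bounding overstatement.}
Let $\ell_t(r)=(v_t(\wh z_t)-f_r(\wh z_t))_+\in[0,2R]$. By \eqref{eq:proxy}, $\sum_r\rho_t(r)\ell_t(r)\le\alpha$. Apply Lemma~\ref{lem:mw} with $G_t=\ell_t/(8R)\in[0,1/4]$ and $\zeta=\alpha/(8R)$. With probability at least $1-2\delta$,
\[
\frac1N\sum_t\E_t[\ell_t(r)]\le2\alpha+\frac{32R\iota}{N}\qquad\text{for all }r\in\cV.
\]
The left side equals $\E[(\wh v-f_r(x,\wh a,b))_+]$ for the output editor on a fresh draft. Take $r=r^\circ$ from Lemma~\ref{lem:mle}. Replacing $f_{r^\circ}$ by $f^\star$ costs at most $2/N$. The total is at most $2\alpha+34R\iota/N\le3\alpha$, which proves (a).

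\paragraph{Bounding caution.}
Fix $t$ and $z=(x,a,b)$. Let $\wh a=a_t(x,b)$ and $\wh z=(x,\wh a,b)$. Since $v_t(z)\le v_t(\wh z)$,
\begin{equation}\label{eq:split}
(r^\star(x,a)-r^\star(x,\wh a))_+=(f^\star(z)-f^\star(\wh z))_+\le(f^\star(z)-v_t(z))_++(v_t(\wh z)-f^\star(\wh z))_+.
\end{equation}
Write $D_t=(f^\star-v_t)_+$. Lemma~\ref{lem:proxy} gives $D_t\le\min\{2R,\E_{r\sim\rho_t}(f^\star-f_r)^2/(4\alpha)\}$. As $\rho_t$ is supported on $\cV$ and does not depend on $z$,
\[
\E_{\nu^\pi}D_t\le\frac{\E_{r\sim\rho_t}\|f^\star-f_r\|_{\nu^\pi}^2}{4\alpha}\le\frac{C^\pi\eps^2}{4\alpha}.
\]
Similarly, $\E_\mu D_t^2\le2R\,\E_\mu D_t\le R\eps^2/(2\alpha)$. Cauchy--Schwarz then gives $\E_{\nu^\pi}D_t\le\eps\sqrt{RC_2^\pi/(2\alpha)}$. Averaging \eqref{eq:split} over $z\sim\nu^\pi$ and over $t$ proves (b).

If $\eps\le R$, then $34R\iota/N\le Re^{-R}\eps^2\le\eps$. Both stated choices of $\alpha$ are at least $\eps$, so they are admissible. Substitution gives the last two claims.\qed

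\subsection{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

\paragraph{One phase.}
Fix $k$ and omit it from the notation. Let $\ell_r(s,a)=(c(s)-f_r(x,a,b))_+\in[0,2R]$. On $[0,1]$ we have $e^{-1}\le e^{-y}\le1-y/2$. Therefore
\[
e^{-1}\le\frac{Z_{t+1}(s)}{Z_t(s)}=\E_{a\sim\pi_t(\cdot|s)}e^{-\ell_{r_t}(s,a)/(2R)}\le\exp\Big(-\frac{\E_{a\sim\pi_t(\cdot|s)}\ell_{r_t}(s,a)}{4R}\Big).
\]
Since $Z_1=1$ and $Z_t$ is nonincreasing, the rounds $t\le T$ with $s\in A_t$ form an initial segment $1,\dots,t_0$. Also $Z_{t_0+1}(s)\ge e^{-2H-1}$. Multiplying the last display over this segment yields
\begin{equation}\label{eq:budget}
\sum_{t\le T}\mathbf 1_{A_t}(s)\,\E_{a\sim\pi_t(\cdot|s)}\ell_{r_t}(s,a)\le4R(2H+1)\le12RH\le6\alpha T.
\end{equation}
Let $Q_t(r)=\E[\mathbf 1_{A_t}(s)\ell_r(s,a)]$, with the expectation as in \eqref{eq:cap}. Because $\min\{f_r,c\}=c-\ell_r$, the reward $r_t$ minimizes $\LD-\eta Q_t$. Comparing with $r^\star$ and using \eqref{eq:mle},
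\[
Q_t(r^\star)\le Q_t(r_t)+\frac{\LD(r^\star)-\LD(r_t)}{\eta}\le Q_t(r_t)+\alpha-\frac{3\alpha}{\eps^2}\|f_{r_t}-f^\star\|_\mu^2.
\]
Average over $t$ and apply \eqref{eq:budget}. Since $Q_t\ge0$, we obtain
\begin{equation}\label{eq:phase}
\frac1T\sum_tQ_t(r^\star)\le7\alpha,\qquad\frac1T\sum_t\|f_{r_t}-f^\star\|_\mu^2\le\frac73\eps^2.
\end{equation}

\paragraph{Bounding overstatement.}
Say that phase $k$ accepts $s$ if $s\in A_{k,T+1}$, and rejects it otherwise. If no phase accepts $s$, then $u_K(s)=0$ and $\wh a=b$, so nothing is overstated. Otherwise $u_K(s)$ and $\wh\pi(\cdot|s)$ come from the last accepting phase. Since $A_{k,T+1}\subseteq A_{k,t}$, summing the first bound of \eqref{eq:phase} over phases gives
\[
\E\big[(u_K(s)-f^\star(x,\wh a,b))_+\big]\le7K\alpha.
\]

\paragraph{Bounding caution.}
Suppose that phase $k$ rejects $s$, and fix any $z=(x,a,b)$. The term of $Z_{k,T+1}(s)$ indexed by $a$ is less than $e^{-2H}$. Since $\pr(a|x)\ge e^{-H}$ and $T\le4RH/\alpha$,
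\[
\frac1T\sum_t(c_k(s)-f_{r_{k,t}}(z))_+>\frac{2RH}{T}\ge\frac\alpha2.
\]
Suppose $g=f^\star(z)-c_k(s)>0$. Applying $(y-g)_+\le y^2/(4g)$ with $y=f^\star(z)-f_{r_{k,t}}(z)$ gives
\[
g\le\frac1{2\alpha T}\sum_t(f^\star(z)-f_{r_{k,t}}(z))^2.
\]
The upper endpoint $u_k(s)+2^{-k}R$ starts at $R$. It is unchanged by an acceptance and becomes $c_k(s)$ after a rejection. Its final value is thus $R$ or a rejected cap, and it exceeds $u_K(s)$ by at most $\alpha$. Hence
\[
(f^\star(z)-u_K(s))_+\le\alpha+\sum_{k\le K}\frac1{2\alpha T}\sum_t(f^\star(z)-f_{r_{k,t}}(z))^2.
\]
By \eqref{eq:phase}, the expectation under $\nu^\pi$ is at most $\alpha+7KC^\pi\eps^2/(6\alpha)$. Adding the bound on overstatement proves the theorem.\qed

\subsection{Technical Lemmas}\label{app:lemmas}

The first lemma is the standard likelihood argument, as used in \cite{zhan,liu}. We include it to track the dependence on $R$.

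\begin{lemma}[Likelihood]\label{lem:mle}
With probability at least $1-\delta$,
\begin{equation}\label{eq:mle}
\LD(r^\star)-\LD(r)\le\frac{5\iota}{N}-\frac{e^{-R}}{40}\|f_r-f^\star\|_\mu^2\qquad\text{for all }r\in\cR.
\end{equation}
On this event, $\cV$ contains some $r^\circ$ with $\|r^\circ-r^\star\|_\infty\le1/N$, and $\|f_r-f^\star\|_\mu\le\eps$ for every $r\in\cV$.
\end{lemma}
\begin{proof}
Let $\vartheta(u)=\arctan(e^{u/2})$, so that $\sin^2\vartheta(u)=\sigma(u)$. The Hellinger affinity between the label laws with logits $u,u'$ is $\cos(\vartheta(u)-\vartheta(u'))$. On $[-R,R]$ we have $\vartheta'(u)=1/(4\cosh(u/2))\ge e^{-R/2}/4$. Also $1-\cos y\ge2y^2/5$ when $|y|$ is at most a right angle. Thus
\[
h(r):=\E_\mu\big[1-\cos(\vartheta(f_r)-\vartheta(f^\star))\big]\ge\frac{e^{-R}}{40}\|f_r-f^\star\|_\mu^2.
\]
Independence gives $\E\exp\big(\frac N2[\LD(r^\star)-\LD(r)]\big)=(1-h(r))^N\le e^{-Nh(r)}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
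\[
\LD(r^\star)-\LD(r')\le2\iota/N-2h(r')\qquad\text{for all }r'\in\cR_0.
\]
For $r\in\cR$, choose $r'\in\cR_0$ within $1/N$ of it. The loss is $1$-Lipschitz in the logit, so $|\LD(r)-\LD(r')|\le2/N$. Moreover $\|f_{r'}-f^\star\|_\mu^2\ge\frac12\|f_r-f^\star\|_\mu^2-4/N^2$. This gives \eqref{eq:mle}, because $2\iota+2+1/5\le5\iota$.

Let $r^\circ\in\cR_0$ be within $1/N$ of $r^\star$. Then $\LD(r^\circ)\le\LD(r^\star)+2/N\le\min_{\cR_0}\LD+7\iota/N$, so $r^\circ\in\cV$. For $r\in\cV$ we have $\LD(r)\le\LD(r^\circ)+7\iota/N\le\LD(r^\star)+9\iota/N$. Now \eqref{eq:mle} gives $\|f_r-f^\star\|_\mu^2\le560e^R\iota/N\le\eps^2$.
\end{proof}

\begin{lemma}[Cost of caution]\label{lem:proxy}
For every $\rho$, every $z$, and every $u\in[-R,R]$,
\[
(u-v_\rho(z))_+\le\min\Big\{2R,\ \frac{\E_{r\sim\rho}(u-f_r(z))^2}{4\alpha}\Big\}.
\]
\end{lemma}
\begin{proof}
Suppose $g=u-v_\rho(z)>0$. Clearly $g\le2R$. Since $v_\rho(z)<R$, the constraint in \eqref{eq:proxy} is tight. The inequality $(y-g)_+\le y^2/(4g)$ follows from $(y-2g)^2\ge0$. It gives
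\[
\alpha=\E_\rho(u-f_r(z)-g)_+\le\E_\rho(u-f_r(z))^2/(4g).\qedhere
\]
\end{proof}

\begin{lemma}[Multiplicative weights]\label{lem:mw}
Let $\mathcal K$ be finite with $\log(|\mathcal K|/\delta)\le\iota$. Let $G_t\in[-\frac12,\frac12]^{\mathcal K}$ be adapted, and let $p_t(k)\propto\prod_{j<t}(1+G_j(k))$. Suppose $\E_t\langle p_t,G_t\rangle\le\zeta$ for all $t\le N$, where $\zeta\ge0$. With probability at least $1-2\delta$, for all $k$,
\[
\frac1N\sum_t\E_t\big[G_t(k)-2G_t(k)^2\big]\le\zeta+\frac{2\iota}{N}.
\]
If all entries lie in $[0,\frac14]$, this implies $N^{-1}\sum_t\E_tG_t(k)\le2\zeta+4\iota/N$.
\end{lemma}
\begin{proof}
The total weight $W_t=\sum_k\prod_{j\le t}(1+G_j(k))$ satisfies $\E_tW_t\le e^\zeta W_{t-1}$. Hence $W_N\le e^{N\zeta+\iota}$ with probability at least $1-\delta$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Therefore
\[
X_t(k)=\prod_{j\le t}\frac{\exp\big(\E_j[G_j(k)-2G_j(k)^2]\big)}{1+G_j(k)}
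\]
is a nonnegative supermartingale starting at one. With probability at least $1-\delta$, $X_N(k)\le e^\iota$ for all $k$. Multiply this bound by $\prod_{j\le N}(1+G_j(k))\le W_N$ and take logarithms. The last claim uses $y-2y^2\ge y/2$ on $[0,1/4]$.
\end{proof}

\section{Proofs for Generalization to New Prompt Distributions}\label{app:sft}

We prove Theorem~\ref{thm:sft}. Recall that $\alpha^2=BC\eps^2$ and $\alpha\le R$.

\paragraph{The editing stage.}
Let $\bar w_t(x)=\sum_{w,r}p_t(w,r)w(x)$, and define
\[
\ell_t(w,r)=w(x_t)(v_t(\wh z_t)-f_r(\wh z_t))_+,\qquad\chi_t(w)=Cw(x_t')\kappa_t(z_t').
\]
Then $G_t=(\ell_t+\chi_t)/(16RBC)$ has entries in $[0,1/4]$. By \eqref{eq:group}, $\sum_wp_t(w,r)w(x)=\bar w_t(x)\rho_{t,x}(r)$. Together with \eqref{eq:proxy}, this gives
\[
\E_t\langle p_t,\ell_t\rangle\le\alpha\,\E_{d_0}\bar w_t=\alpha.
\]
The same identity and $\|f_{\wh r}-f_r\|_\mu\le2\eps$ give
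\[
\E_t\langle p_t,\chi_t\rangle=C\,\E_\mu[\bar w_t\kappa_t]\le\frac C{2\alpha}\sum_{w,r}p_t(w,r)\,\E_\mu\big[w(f_{\wh r}-f_r)^2\big]\le\frac{2BC\eps^2}{\alpha}=2\alpha.
\]
By Lemma~\ref{lem:mw}, with probability at least $1-2\delta$, for every $w\in\cW$,
\begin{equation}\label{eq:stage1}
\frac1N\sum_t\E_t[\ell_t(w,r^\circ)+\chi_t(w)]\le6\alpha+\frac{64RBC\iota}{N}=6\alpha+\frac{64}{600}Re^{-R}\alpha^2\le6.1\alpha.
\end{equation}
The last step uses $\alpha\le R$ and $R^2e^{-R}\le4/e^2$.

Lemma~\ref{lem:proxy} and the inequality $(f^\star-f_r)^2\le2(f^\star-f_{\wh r})^2+2(f_{\wh r}-f_r)^2$ imply
\[
(f^\star-v_t)_+\le\frac{(f^\star-f_{\wh r})^2}{2\alpha}+\kappa_t.
\]
Since $\nu^\pi\le C\mu$ and $w\le B$, it follows that $\E_{\nu^\pi}[w(f^\star-v_t)_+]\le\alpha/2+\E_t\chi_t(w)$. Multiply \eqref{eq:split} by $w(x)$, average over $z\sim\nu^\pi$ and $t$, and use \eqref{eq:stage1}. As $2/N\le\eps/10$,
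\[
\Reg_{wd_0}^\pi(\wt\pi)\le\alpha/2+6.1\alpha+2/N\le7\alpha.
\]
This proves (a).

\paragraph{The SFT stage.}
Condition also on the editing stage. The pairs $(\wt x_t,\wt a_t)$ are then i.i.d.\ from $d_0\otimes\wt\pi$. The gradient of the SFT loss is
\[
g_t=\E_{a\sim\pi_{\theta_t}(\cdot|\wt x_t)}\phi(\wt x_t,a)-\phi(\wt x_t,\wt a_t).
\]
Let $Z_\theta(x)$ be the normalizer of $\pi_\theta$. Nonnegativity of the KL divergence and $\pr\ge e^{-H}$ show that, for every $a'$,
\[
\E_{a\sim\pi_\theta(\cdot|x)}\langle\theta,\phi(x,a)\rangle\ge\beta\log Z_\theta(x)\ge\langle\theta,\phi(x,a')\rangle-\beta H.
\]
Thus $G_t=-\lambda g_t$ satisfies $\langle\theta_t,G_t\rangle\le\lambda/N$. Note that
\begin{equation}\label{eq:small}
\sqrt{B\iota/N}\le\alpha e^{-R/2}/24,\qquad Re^{-R/2}\le1.
\end{equation}
Hence $|G_t(k)|\le\lambda B\le1/24$. For $k=(w,r,j)$ we also have $\E_tG_t(k)^2\le\lambda^2\E_{d_0}w^2\le\lambda^2B$. By Lemma~\ref{lem:mw}, with probability at least $1-2\delta$, every coordinate $k$ satisfies
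\begin{equation}\label{eq:moment}
\E_{d_0\otimes\wt\pi}\phi_k-\E_{d_0\otimes\wh\pi}\phi_k\le2\lambda B+\frac1N+\frac{2\iota}{\lambda N}=4\sqrt{\frac{B\iota}{N}}+\frac1N.
\end{equation}

Given $\psi$, put $\tau_j=jR/N$ and
\[
\psi_N(u)=\psi(0)+\sum_{j=1}^N[\psi(\tau_j)-\psi(\tau_{j-1})]\mathbf 1\{u\ge\tau_j\}.
\]
The coefficients are nonnegative and sum to at most $R$. Also $\psi-R/N\le\psi_N\le\psi$ on $[0,R]$. Sum \eqref{eq:moment} over $k=(w,r^\circ,j)$ with these coefficients, and use $\|r^\circ-r^\star\|_\infty\le1/N$. With $d_1=wd_0$,
\[
\E_{d_1\otimes\wt\pi}\psi(r^\star)-\E_{d_1\otimes\wh\pi}\psi(r^\star)\le4R\sqrt{\frac{B\iota}N}+\frac{2R+2}{N}\le8R\sqrt{\frac{B\iota}N}\le\alpha,
\]
by \eqref{eq:small}. Finally, $\psi(u)-\psi(u')\le(u-u')_+$. Part (a) therefore gives $\E_{d_1\otimes\pi}\psi(r^\star)-\E_{d_1\otimes\wt\pi}\psi(r^\star)\le7\alpha$. Adding the two bounds proves (b).\qed

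\section{Proofs for Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All four items use one construction. A risky response is bad on a hidden set of prompts, and it appears in the data only on a second hidden set. The learner can locate neither set.

\paragraph{Construction.}
Choose $\omega,\Delta\in(0,1]$, $p\in[1/(2N),1/2]$, $\Gamma\ge2$, and an integer $m\ge2$. Put $q=1/m$, and suppose that
\begin{equation}\label{eq:cond}
\omega pq\Delta^2\le\Gamma\bar\eps^2.
\end{equation}
Let $\bar d$ be the law of $x=(u,i,i')$ with independent components. Here $u\in\{0,1\}^M$ has i.i.d.\ Bernoulli$(p)$ coordinates, $i$ is uniform on $[40N]$, and $i'$ is uniform on $[m]$. The responses are $\mathsf o$ (baseline), $\mathsf s$ (safe), and $\mathsf g$ (gamble). The policy $\pb$ always returns $\mathsf o$. For $j\in[M]$, define
\[
r_j(x,\mathsf o)=0,\qquad r_j(x,\mathsf s)=R-1,\qquad r_j(x,\mathsf g)=R-1+\Delta(1-2u_j).
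\]
Let $d_0$ be the mixture that draws from $\bar d$ with probability $\omega$ and otherwise returns a null prompt. At the null prompt all rewards vanish, and the behavior policy and the comparators return $\mathsf o$.

An instance is a pair $(j,h)$, with true reward $r_j$ and a function $h:[40N]\to[m]$. Let $S=\{x:i'=h(i)\}$. On $S$, the behavior policy returns $\mathsf g$ with probability $1/\Gamma$ and $\mathsf o$ otherwise. On the other non-null prompts it is uniform on $\{\mathsf o,\mathsf s\}$.

Two comparators $\pi_1,\pi_2$ return $\mathsf s$ on the non-null prompts outside $S$. On $S$, $\pi_1$ returns $\mathsf o$ and $\pi_2$ returns $\mathsf g$. Directly from the definitions,
\[
C_\infty^{\pi_1}\le4,\qquad C_\infty^{\pi_2}\le2\Gamma,\qquad C_2^{\pi_2}\le4+2q\Gamma.
\]
Let $E_1=\{u_j=1,\ x\notin S\}$ and $E_2=\{u_j=0,\ x\in S\}$. Then $\bar d(E_1)\ge p/2$ and $\bar d(E_2)\ge q/2$. Write $\gamma(x)=\wh\pi(\mathsf g|x)$ and $\gamma_l=\E_{\bar d}[\gamma\mid E_l]$. The safe response is optimal on $E_1$, and the gamble is optimal on $E_2$. Therefore
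\begin{equation}\label{eq:gaps}
\Gap^{\pi_1}_{\bar d(\cdot|E_1)}(\wh\pi)=\Gap^{\pi_2}_{\bar d(\cdot|E_1)}(\wh\pi)\ge\Delta\gamma_1,\qquad
\Gap^{\pi_2}_{\bar d(\cdot|E_2)}(\wh\pi)\ge\Delta(1-\gamma_2).
\end{equation}
We will show that every algorithm has an instance on which
\begin{equation}\label{eq:dich}
\E[\gamma_1]\ge1/4\qquad\text{or}\qquad\E[1-\gamma_2]\ge1/4.
\end{equation}
To this end, draw $j$ and $h$ independently and uniformly.

\paragraph{The covered set cannot be located.}
Condition on $j$, the data, and the algorithm's randomness. The likelihood depends on $h$ only at the at most $N$ observed indices $i$. At every other index, $h(i)$ remains uniform. Under either $\bar d(\cdot|E_l)$, the index $i$ is uniform. For an unobserved $i$, averaging over $h(i)$ makes $i'$ uniform as well. Define
\[
D_k=\E_{\bar d}[\gamma\mid u_k=0]-\E_{\bar d}[\gamma\mid u_k=1],\qquad k\in[M].
\]
The observed indices have probability at most $1/40$, so
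\[
\E[\gamma_2-\gamma_1]\le\E[D_j]+1/20.
\]

\paragraph{The bad set cannot be located.}
The functions $(u_k-p)/\sqrt{p(1-p)}$ are centered and orthonormal under $\bar d$, and $\mathrm{Cov}(\gamma,u_k)=-p(1-p)D_k$. Bessel's inequality gives $p(1-p)\sum_kD_k^2\le\mathrm{Var}(\gamma)\le1/4$. Thus the list $\Lambda=\{k:D_k\ge1/8\}$ has at most $32/p\le\sqrt M$ elements. It is determined by the data and the algorithm's randomness.

Let $P_{j,h}$ be the law of the data. Let $P_{0,h}$ be their law when the gamble has reward $R-1+\Delta$ on all non-null prompts. The label distributions differ only when $u_j=1$, $x\in S$, and the two responses are $\mathsf g$ and $\mathsf o$. This event has probability at most $2\omega pq/\Gamma$.

The Bernoulli KL divergence is a Bregman divergence of $y\mapsto\log(1+e^y)$. The second derivative of this function is at most $e^{2-R}$ for $|y|\ge R-2$. Each differing label thus contributes at most $2\Delta^2e^{2-R}$. By independence of $j$ and $h$, and by \eqref{eq:cond},
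\[
I(j;\cD)\le I(j;\cD\mid h)\le\max_{j,h}\mathrm{KL}(P_{j,h}\|P_{0,h})\le\frac{4e^2N\omega pq\Delta^2}{\Gamma e^R}\le0.075\log M.
\]
If $j$ were independent of the data, the event $j\in\Lambda$ would have probability at most $M^{-1/2}$. Data processing for this event (Fano's inequality) and $M\ge2^{12}$ yield
\[
\mathbb P(j\in\Lambda)\le\frac{I(j;\cD)+\log2}{\frac12\log M}\le0.15+\frac16.
\]
Since $D_j\le1$, we obtain $\E[\gamma_2-\gamma_1]\le1/8+0.15+1/6+1/20<1/2$. Some instance therefore has $\E[\gamma_1+1-\gamma_2]\ge1/2$, which proves \eqref{eq:dich}.

\paragraph{Choosing the parameters.}
We combine \eqref{eq:gaps} and \eqref{eq:dich} with the inequality $\Reg_{\bar d}^\pi\ge\bar d(E_l)\Gap^\pi_{\bar d(\cdot|E_l)}$. Each choice below satisfies \eqref{eq:cond}, and the comparator in the conclusion is $\pi_2$.

(i) Take $\omega=1/B$, $p=q=1/2$, $\Gamma=C$, and $\Delta=\min\{1,\sqrt{BC}\bar\eps\}$. The target $d_1=\bar d$ is known and satisfies $d_1\le Bd_0$. The expected regret on it is at least $\Delta/16$.

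(ii) Take $\omega=1$, $m=\lfloor B/2\rfloor$, $p=q$, $\Gamma=C$, and $\Delta=\min\{1,m\sqrt C\bar\eps\}$. Both sets $E_l$ have mass at least $1/B$. For one of the targets $d_1=\bar d(\cdot|E_l)$, the expected gap is at least $\Delta/4$. Now use $m\ge B/4$.

(iii) Take $\omega=\Delta=1$, $p=16\alpha$, $\Gamma=C$, and $m=\max\{2,\lceil16\alpha/(C\bar\eps^2)\rceil\}$. The first alternative in \eqref{eq:dich} would give expected regret at least $p/8=2\alpha$ against $\pi_1$, contrary to the hypothesis. The second gives expected regret at least $q/8\ge\min\{1/16,C\bar\eps^2/(256\alpha)\}$ against $\pi_2$.

(iv) Take $\omega=\Delta=1$, $m=\max\{2,\lceil(C\bar\eps^2)^{-1/3}\rceil\}$, $p=q$, and $\Gamma=Cm$. Since $C\bar\eps^2\ge1/(4N)$, we have $m\le2N$, so $p$ is admissible. Also $C_2^{\pi_2}\le4+2C\le4C$. Either alternative gives expected regret at least $1/(8m)\ge\frac1{16}\min\{1,(C\bar\eps^2)^{1/3}\}$.\qed

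\subsection{Proofs of Propositions~\ref{prop:rpo} and~\ref{prop:draft}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:rpo}]
Let $x$ be uniform on $\{-1,1\}$, and let $\pr$ be uniform on $\{\mathsf o,\mathsf g\}$. For $|\theta|\le2/5$, define $r_\theta(x,\mathsf o)=1/2$ and $r_\theta(x,\mathsf g)=3/5+\theta x$. The true parameter is $2/5$. All logged responses equal $\mathsf o$, and $\pb$ always returns $\mathsf o$. The likelihood loss is constant. Up to that constant, the RPO objective is
\[
\frac{\eta\beta}{2}\sum_{x=\pm1}\log\big(1+e^{(1/10+\theta x)/\beta}\big).
\]
This is even and strictly convex in $\theta$, so its minimizer is $0$. RPO therefore returns $\mathsf g$ with probability $\sigma(1/(10\beta))>1/2$ at both prompts. At $x=-1$, this response has reward $1/5$, which is $0.3$ below the baseline.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:draft}]
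Let $x$ be uniform on $[2n]$, let $\mathcal A=\{0,1\}$, and let $r_c(x,a)=\mathbf 1\{a=c\}$ for $c\in\{0,1\}$. Draw the true index $c$ and a function $h:[2n]\to\{0,1\}$ independently and uniformly. Every logged response and every draft at $x$ equals $h(x)$. The labels are fair coins, so the observations are independent of $c$. At an unobserved prompt, $c$ and $h(x)$ are independent fair bits, and they are independent of the learner's response $\wh a$. The event $h(x)=c\ne\wh a$ thus has probability $1/4$, and it incurs regret one. At least half of the prompts are unobserved. The regret averaged over instances is therefore at least $1/8$.
\end{proof}

\end{document}
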